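# Interpolation error of Gaussian process regression with a misspecified length scale

Claude

*Autonomous unpublished manuscript*

## Abstract

For the exponential covariance function, a wrong length scale asymptotically does not change the interpolation error of Gaussian process regression. We determine how accurate a model with this property can be, and how much a more accurate model must lose. We consider noiseless observations on an infinite grid with step $h\to0$, in any dimension, and all positive, isotropic, radially nonincreasing spectral densities.

Suppose that the error of the true model is at most $\exp(-h^{-\beta})$ along a sequence of steps, where $\beta>0$. Let the used length scale be $\gamma$ times too short, and put $r=\gamma^\beta$. For almost every $\gamma>1$ with $r<4$, the upper limit of the ratio of the misspecified error to the optimal one is at least
$$\frac{r(2-r)}{\sin(\pi r/2)}.$$
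It is infinite whenever $r>\min(4,2^{1+\beta})$. Both the constant and the threshold are sharp, and for $\beta=2$ the squared exponential covariance attains them. So in this class insensitivity to the length scale is compatible with every rate $\exp(-h^{-o(1)})$ and with no faster rate. An example shows that "almost every" cannot be replaced by "every".

## 1 Introduction

Gaussian process regression, or kriging, needs a covariance function. Usually one fixes its shape and estimates a length scale. The estimate is never exact, so two properties of a shape matter: how fast the error decreases when the model is correct, and how much it grows when the length scale is wrong.

Zaytsev, Romanenkova and Ermilov (2018) studied both properties on an infinite grid with step $h$. For the exponential covariance the error has order $h$, and its leading term does not depend on the used length scale. For the squared exponential covariance the error is as small as $\exp(-c/h^2)$, but their experiments show a dependence on the length scale.

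This raises the question of how far the insensitivity result extends. Can a better covariance function be as accurate as the squared exponential one and as robust as the exponential one?

We answer this question on an infinite grid for positive, isotropic, nonincreasing spectral densities. Insensitivity extends to some infinitely smooth processes, and it stops exactly at the rates $\exp(-h^{-o(1)})$. For faster rates we find the smallest possible asymptotic loss. The lower bound needs no smoothness or regular variation of the spectral density. In particular, the sensitivity of the squared exponential model is forced by its accuracy. No equally accurate model in the class has a smaller worst-case loss over length scale ratios in $[1/\gamma_0,\gamma_0]$.

The paper is organized as follows:

- Section 2 reviews earlier work.
- Section 3 defines the interpolation error, its order and the loss.
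- Section 4 states the lower bound and the examples that show its sharpness.
- Section 5 gives numerical values of the loss.
- Section 6 concludes, and Appendix A contains the proofs.

## 2 Related work

The classical theory gives conditions under which a wrong model is asymptotically as good as the true one. For polynomially decaying spectral densities it suffices that their ratio tends to a positive constant at high frequencies (Stein, 1993, 1999a). This covers a change of length scale in any Matérn model. Stein (1999b) gives rates of convergence to optimality, including on infinite lattices. Kirchner and Bolin (2022) characterize uniform asymptotic optimality on compact metric spaces. These results do not give the size of the loss for rapidly decaying spectral densities.

For a correct model, Künsch, Agrell and Hamprecht (2005) obtained the asymptotics of the error on fine lattices for smooth processes and compared it with ideal low-pass filtering. The case $\gamma=1$ of Theorem 2 below is essentially theirs, as is the localization at midpoints of the shortest dual vectors. Zaytsev and Burnaev (2017) bounded the squared exponential error up to a constant factor. We start from the formula for the misspecified error given by Zaytsev et al. (2018).

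Another line of work concerns rates on scattered designs. Tuo and Wang (2020) treat a wrong Matérn smoothness. Wenzel and Santin (2026) and Sanz-Alonso (2026) study the length scale of finitely smooth kernels. The latter paper shows that too short a length scale makes low frequencies leak, with an error quadratic in the spectral tail. This doubling effect, familiar from Schaback (1999), is also behind our threshold $2^{1+\beta}$.

Karvonen and Oates (2026) argue against analytic kernels because of overconfidence and ill-conditioning. They discuss Gevrey kernels, with spectral density $\exp(-|\omega|^\beta)$, $\beta<1$, as an alternative. Our results concern the actual error of the predictor, and they apply to these kernels too. We know of no earlier lower bound for the loss in terms of the accuracy of the model alone.

## 3 Interpolation error, its order and the loss

Let $f$ be a centered stationary Gaussian process on $\mathbb R^d$ with covariance function
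$$R(x)=\int_{\mathbb R^d}e^{2\pi i\omega^Tx}F(\omega)\,d\omega .$$
We observe it on the grid $D_h=hH\mathbb Z^d$, where $H$ is a fixed invertible matrix. We normalize $H$ so that the shortest nonzero vectors of $H^{-T}\mathbb Z^d$ have length 1, and denote their number by $\tau$. For diagonal $H$ this means that $h$ is the largest step. Put
$$N=\frac1{2h},\qquad \Gamma=2H^{-T}\mathbb Z^d ,$$
so that $N\Gamma$ is the lattice dual to $D_h$.

The used spectral density is $F_\gamma(\omega)=F(\omega/\gamma)$. Its covariance is proportional to $R(\gamma x)$, so $\gamma>1$ means that the used length scale is $\gamma$ times too short. Let
$$\hat K_\gamma(\omega)=\frac{F_\gamma(\omega)}{\sum_{k\in\Gamma}F_\gamma(\omega+Nk)},\qquad \frac00:=0 .$$
The corresponding predictor $\tilde f_\gamma$ replaces each harmonic $e^{2\pi i\omega^Tx}$ of $f$ by $\sum_k\hat K_\gamma(\omega+Nk)e^{2\pi i(\omega+Nk)^Tx}$.

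The interpolation error $\sigma_h^2(\gamma)$ is the mean of $\mathbb E[\tilde f_\gamma(x)-f(x)]^2$ over a cell of the grid. Parseval's identity on the cell gives the formula of Zaytsev et al. (2018):
$$\sigma_h^2(\gamma)=\int_{\mathbb R^d}F(\omega)\Big[(1-\hat K_\gamma(\omega))^2+\sum_{k\ne0}\hat K_\gamma^2(\omega+Nk)\Big]d\omega. \tag{1}$$

Let $\mathcal F$ be the class of integrable $F$ that are positive nonincreasing functions of $|\omega|>0$. We write $F(y)$ for the value at $|\omega|=y$. The class contains all scale mixtures of squared exponential models, including the Matérn and rational quadratic ones. Positivity only excludes band-limited processes, for which the error vanishes for small $h$.

For $F\in\mathcal F$ define the **order** and the **loss** by
$$\beta(F)=\limsup_{h\to0}\frac{\log\log(1/\sigma_h^2(1))}{\log(1/h)}\in[0,\infty],\qquad L_F(\gamma)=\limsup_{h\to0}\frac{\sigma_h^2(\gamma)}{\sigma_h^2(1)}\in[1,\infty].$$
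Matérn models have order 0, rational quadratic models have order 1, and the squared exponential model has order 2. In this notation the insensitivity result of Zaytsev et al. (2018) says that $L_F\equiv1$ for the exponential covariance on the line.

## 4 Lower bound for the misspecified case

Define
$$\Psi(r)=\frac{r(2-r)}{\sin(\pi r/2)}\quad(0<r<4),\qquad \Psi(r)=\infty\quad(r\ge4),\qquad r_*(\beta)=\min(4,\,2^{1+\beta}),$$
with $\Psi(2)=4/\pi$. The function $\Psi$ strictly decreases from $4/\pi$ to 1 on $(0,1]$ and strictly increases to infinity on $[1,4)$.

**Theorem 1.** *Let $F\in\mathcal F$ have order $\beta\in[0,\infty]$. Then:*

*(a) $L_F(\gamma)\ge\Psi(\gamma^\beta)$ for Lebesgue almost every $\gamma>1$;*

*(b) $L_F(\gamma)=\infty$ for every $\gamma>1$ such that $\gamma^\beta>r_*(\beta)$.*

For example, the spectral density of a real analytic covariance has an exponential moment, so $\beta\ge1$. Every analytic model in $\mathcal F$ therefore has infinite loss once the length scale is more than four times too short.

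The proof of (a) uses two averages. Averaging over $N$ with weight $N^{s-1}$ turns an arbitrary true density into a power law. Averaging over $\gamma$ bounds how well the used model separates two aliased frequencies. A small loss then limits how fast the spectrum can steepen from one scale to the next.

### 4.1 Spectral densities that attain the bound

**Theorem 2.** *Let $F=e^{-V}\in\mathcal F$, where $V(y)$ is continuously differentiable for large $y$, and put $s(y)=yV'(y)$. Suppose that for some $\beta\in[0,\infty)$ and all $\lambda>0$*
$$s(y)\to\infty,\qquad s(\lambda y)/s(y)\to\lambda^\beta\qquad(y\to\infty).$$
*Then $F$ has order $\beta$. For every $\gamma>0$ with $\gamma^\beta<r_*(\beta)$, as $h\to0$,*
$$\sigma_h^2(\gamma)\sim\frac\tau4\Big(\frac{2\pi}{s(N)}\Big)^{(d+1)/2}N^dF(N)\,\Psi(\gamma^\beta).$$
*In particular, $L_F(\gamma)=\Psi(\gamma^\beta)$ for these $\gamma$.*

Together the two theorems solve a minimax problem in which we choose the covariance function.

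**Corollary 3.** *Let $0<\beta<\infty$ and $\gamma_0>1$. Then*
$$\min_{F\in\mathcal F:\ \beta(F)\ge\beta}\ \ \sup_{1/\gamma_0\le\gamma\le\gamma_0}L_F(\gamma)=\begin{cases}\Psi(\gamma_0^\beta),&\gamma_0^\beta<r_*(\beta),\\ \infty,&\gamma_0^\beta>r_*(\beta),\end{cases}$$
*and $F(\omega)=\exp(-|\omega|^\beta)$ attains the minimum.*

The value depends neither on the dimension nor on the grid.

**Corollary 4.** *Let $D_h=h\mathbb Z$, let the true density be $\theta^{-1/2}\exp(-\omega^2/(2\theta))$, and let the model use $\theta'$ in place of $\theta$. If $0<\theta'<4\theta$, the interpolation error as $h\to0$ is*
$$(2\pi+o(1))\,\Psi(\theta'/\theta)\;h\sqrt\theta\,\exp\Big(-\frac1{8h^2\theta}\Big).$$
*If $\theta'>4\theta$, the loss is infinite.*

For $\theta'=\theta$ the constant $2\pi$ lies between the bounds $4/3$ and $7$ of Zaytsev and Burnaev (2017).

### 4.2 Models insensitive to the length scale

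**Corollary 5.** *(a) Let $F\in\mathcal F$. Suppose that $L_F=1$ on a subset of $(1,\infty)$ of positive measure, or that $L_F(\gamma)<\infty$ for arbitrarily large $\gamma$. Then for every $\varepsilon>0$ and all small $h$*
$$\sigma_h^2(1)\ge\exp(-h^{-\varepsilon}).$$

*(b) Let $\varphi(h)\ge1$ satisfy $\log\varphi(h)=o(\log(1/h))$. Then there is $F\in\mathcal F$ such that $L_F(\gamma)=1$ for all $\gamma>0$ and $\sigma^2_h(1)\le e^{-\varphi(h)}$ for all small $h$.*

By Theorem 2, a simple insensitive model is $F(\omega)=\exp(-\log^2(1+|\omega|))$. Its covariance is infinitely differentiable. For $\gamma\ne1$ the ratio $F_\gamma/F$ tends to zero or infinity, so the classical sufficient condition fails.

### 4.3 The role of the assumptions

The exceptional set in Theorem 1(a) can be nonempty. A model of any finite positive order can be insensitive to one particular wrong length scale.

**Theorem 6.** *Let $\gamma>1$, $\beta>0$ and $r=\gamma^\beta<2$. Put $F(\omega)=\exp(-r^j)$ for $\gamma^j\le|\omega|<\gamma^{j+1}$, $j\in\mathbb Z$. Then $F\in\mathcal F$ has order $\beta$, and $L_F(\gamma)=1$.*

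On the line, the conflict between accuracy and robustness persists without any assumption on the shape of the density.

**Theorem 7.** *Let $D_h=h\mathbb Z$, and let $F$ be the spectral density of any process that is not band-limited. Suppose that $\sigma_h^2(1)=O(\exp(-h^{-\beta}))$ for some $\beta>0$. Then $\sigma_h^2(\gamma)=O(\sigma_h^2(1))$ fails for every $\gamma>2^{1+1/\beta}$.*

By Theorem 2, this threshold is sharp for $\beta\le1$.

## 5 Numerical values

The table gives the loss $L_F(\gamma)$. The entries come from Theorems 1 and 2, not from simulation.

| Model | $\beta$ | $\gamma=0.5$ | $\gamma=1.5$ | $\gamma=1.9$ | $\gamma=3$ | $\gamma=5$ | Infinite for |
|---|---|---|---|---|---|---|---|
| $F(y)=\exp(-\log^2(1+y))$ | 0 | 1 | 1 | 1 | 1 | 1 | no $\gamma$ |
| $F(y)=\exp(-\sqrt y)$ | 1/2 | 1.02 | 1.01 | 1.03 | 1.14 | 1.46 | $\gamma>8$ |
| Rational quadratic | 1 | 1.06 | 1.06 | 1.21 | 3 | $\infty$ | $\gamma>4$ |
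| Squared exponential | 2 | 1.14 | 1.47 | 10.1 | $\infty$ | $\infty$ | $\gamma>2$ |

For these models a length scale that is too long costs less than a factor $4/\pi\approx1.27$. The large losses come from length scales that are too short.

## 6 Conclusions

For positive, isotropic, nonincreasing spectral densities on an infinite grid, we found the exact trade-off between the order of the interpolation error and the loss from a wrong length scale. The insensitivity known for the exponential covariance is achievable at every rate $\exp(-h^{-o(1)})$. Beyond these rates a loss is unavoidable, and the densities $\exp(-|\omega|^\beta)$ minimize its worst-case value.

We do not know whether Theorem 1(a) holds without monotonicity. Finite designs and noisy observations are not covered.

## Appendix A. Proofs of the results

### A.1 Auxiliary facts

We write $E(N,\gamma)=\sigma_h^2(\gamma)$, $E(N)=E(N,1)$, $p=\hat K_1$ and $S(\omega)=\sum_kF(\omega+Nk)$. Positive constants $c,C$ may change from line to line. They do not depend on the variables that tend to infinity.

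**Sums over cosets.** Let $q\ge0$ have sum at most 1 on each coset $\omega+N\Gamma$. Unless stated otherwise, $q=\hat K_\gamma$. Put
$$w_q(\omega)=(1-q(\omega))^2+\sum_{k\ne0}q^2(\omega+Nk),\qquad\text{so that}\qquad(1-q)^2\le w_q\le2(1-q)^2. \tag{2}$$
On one coset, with $\|\cdot\|$ the $\ell^2$ norm on it, expanding the squares gives
$$\sum Fw_q=S\,(1-\|p\|^2)+S\,\|p-q\|^2. \tag{3}$$
Integrating over a cell of $N\Gamma$, we get
$$\int_{\mathbb R^d} Fw_q=E(N)+\int_{\mathbb R^d}S\,(p-q)^2,\qquad E(N)=\int_{\mathbb R^d} F\,(1-p). \tag{4}$$

**The spectral tail.** For $F\in\mathcal F$ let
$$T(y)=\int_{|\omega|\ge y}F,\qquad u=-\log T,\qquad V=-\log F.$$
Let $\varrho$ be the covering radius of $\Gamma$. If $|\omega|>\varrho N$, another point of the coset is closer to the origin, so $p(\omega)\le1/2$. This fact and the choice $q=\mathbf 1\{|\omega|<N\}$ in (4) give
$$\tfrac12T(\varrho N)\le E(N)\le2T(N),\qquad\text{hence}\qquad\beta(F)=\limsup_{y\to\infty}\frac{\log u(y)}{\log y}. \tag{5}$$
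By monotonicity, for $0<x\le y$,
$$c\,(y^d-x^d)F(y)\le T(x)\le T(y)+Cy^dF(x). \tag{6}$$

**Local coordinates.** Let $\mathcal E$ be the set of the $\tau$ unit vectors $\mathbf e$ with $2\mathbf e\in\Gamma$. Distinct points of a coset of $\Gamma$ are at distance at least 2. So $\pm\mathbf e$ are the only points of $\mathbf e+\Gamma$ in the closed unit ball. Hence there is $b>1$ with the following property: for $\xi$ near $\mathbf e$, all points of $\xi+\Gamma$ except $\xi$ and $\xi'=\xi-2\mathbf e$ have norm at least $b$.

Given a large parameter $s$, write
$$\xi=(1-t/s)\,\mathbf e+\eta/\sqrt s,\qquad\eta\perp\mathbf e,\qquad d\xi=s^{-(d+1)/2}\,dt\,d\eta. \tag{7}$$
For $d=1$ the variable $\eta$ is absent. We have $|\xi'|^2-|\xi|^2=4t/s$. Uniformly for bounded $(t,\eta)$, as $s\to\infty$,
$$s(|\xi|-1)\to-t+|\eta|^2/2,\qquad s(|\xi'|-1)\to t+|\eta|^2/2. \tag{8}$$

**The function $\Psi$.** For all $r>0$,
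$$\frac\pi2\Psi(r)=\int_{\mathbb R}\frac{e^t}2\Big(1-\tanh\frac tr\Big)^2dt=\frac\pi2+\int_0^\infty\Big(\tanh t-\tanh\frac tr\Big)^2\cosh t\,dt. \tag{9}$$
Indeed, the substitution $y=e^{2t/r}$ turns the first integral into the beta integral $r\int_0^\infty y^{r/2-1}(1+y)^{-2}dy$. It equals $\pi r(1-r/2)/\sin(\pi r/2)$ for $r<4$ and diverges otherwise. For the second equality, add the integrands at $t$ and $-t$ and use $\int_0^\infty dt/\cosh t=\pi/2$. The last form in (9) gives the stated monotonicity of $\Psi$.

**Lemma 8.** *Let $g$ be locally bounded on $[1,\infty)$, and let $\alpha>0$. Suppose that for large $y$*
$$g(y)\le\sum_ia_i\,g(\mu_iy)+C\log y,$$
*where the sum is finite, $a_i>0$, $0<\mu_i<1$ and $\sum_ia_i\mu_i^\alpha<1$. Then $g(y)\le Cy^\alpha$.*

*Proof.* Let $G(y)=\sup_{1\le z\le y}g_+(z)/z^\alpha<\infty$. For a large fixed $y_0$ we have $G(y)\le\max\{G(y_0),\ G(y)\sum_ia_i\mu_i^\alpha+1\}$. So $G$ is bounded. ∎

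### A.2 Proof of Theorem 1(a)

For $M\ge1$ and $N_0>0$ let
$$A=A(M,N_0)=\{g>0:\ E(N,e^g)\le M\,E(N)\text{ for all }N\ge N_0\}.$$
The radial profile of $F$ has at most countably many jumps, so $E(N,\cdot)$ is continuous by dominated convergence. Thus $A$ is closed in $(0,\infty)$.

**Claim.** *If $1<r<4$, $M<\Psi(r)$, and $g_0>0$ is a density point of $A$, then $\beta g_0\le\log r$.*

The claim implies (a). Suppose that $\gamma>1$ and $L_F(\gamma)<\Psi(\gamma^\beta)$. Choose $r\in(1,\min(4,\gamma^\beta))$ and a rational $M$ with $L_F(\gamma)<M<\Psi(r)$. Then $\log\gamma$ belongs to $A(M,N_0)$ for some integer $N_0$, and by the claim it is not a density point. By the Lebesgue density theorem, all such $\log\gamma$ lie in a countable union of null sets.

We now prove the claim. Fix $r_1>r$, and choose $\varepsilon>0$ with $(1-\varepsilon)r_1>r$. Take any $\delta\in(0,g_0/2)$ so small that $I=[g_0-\delta,g_0+\delta]$ satisfies $|A\cap I|\ge(1-\varepsilon)|I|$.

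**Step 1: reduction to a growth inequality.** Put $U(x)=u(e^x)$ and
$$X(s)=\sup\big\{x\ge0:\ U(z')-U(z)\le s(z'-z)+\sqrt s\ \text{ for all }0\le z\le z'\le x\big\}.$$
The function $U$ is continuous and nondecreasing, so $X(s)\to\infty$ as $s\to\infty$. If $X(s)=\infty$ for some $s$, then $\beta=0$ by (5). So assume that $X(s)$ is always finite. We will show that
$$X(s)\ge X(s/r_1)+g_0-2\delta\qquad\text{for all large }s. \tag{10}$$

Iterating (10) gives $X(s_0r_1^j)\ge j(g_0-2\delta)$ for a fixed $s_0$. Thus $U(x)\le U(0)+sx+\sqrt s$ with $s=s_0r_1^{\lceil x/(g_0-2\delta)\rceil}$. By (5), $\beta\le\log r_1/(g_0-2\delta)$. Letting $\delta\to0$ and then $r_1\to r$ proves the claim.

Suppose, then, that (10) fails along a sequence $s\to\infty$. All limits below are along this sequence.

**Step 2: an average over $N$.** The following weight is in the spirit of the Wiman–Valiron method (Hayman, 1974). Write $X=X(s)$ and put
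$$N_1=\exp\Big(X+\frac1{2\sqrt s}\Big),\qquad\langle\phi\rangle=\int_0^{N_1}\phi(N)N^{s-1}dN,\qquad m=\int F(\omega)\min(|\omega|,N_1)^s\,d\omega .$$
By continuity of $U$, some $z\in[0,X]$ satisfies $U(X)-U(z)=s(X-z)+\sqrt s$. Since $T(e^z)e^{sz}\le m$, it follows that
$$T(e^X)N_1^s\le e^{-\sqrt s/2}m. \tag{11}$$

Let $\kappa$ be the area of the unit sphere, with $\kappa=2$ for $d=1$. In polar coordinates,
$$\langle N^dF(N\xi)\rangle=\frac{|\xi|^{-s-d}}\kappa\int_{|\omega|\le N_1|\xi|}F(\omega)|\omega|^s\,d\omega .$$
If $|\xi|=1+O(1/s)$, both the last integral and $m$ differ from $\int_{|\omega|\le e^X}F|\omega|^s$ by $O(T(e^X)N_1^s)$. So by (11), uniformly over such $\xi$,
$$\langle N^dF(N\xi)\rangle=(1+o(1))\,\kappa^{-1}m\,|\xi|^{-s-d}. \tag{12}$$
Splitting the integral at $|\omega|=N_1$, we also get, for any $a>0$,
$$\langle T(aN)\rangle=\frac1s\int F(\omega)\min(|\omega|/a,N_1)^s\,d\omega\le\big(a^{-s}+e^{-\sqrt s/2}\big)m. \tag{13}$$
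The main terms below will have size
$$Z=\tau\kappa^{-1}m\,s^{-(d+1)/2}.$$

**Step 3: an upper bound for the optimal error.** Let $\alpha=s+d$ and
$$P(\xi)=\frac{|\xi|^{-\alpha}}{\sum_{k\in\Gamma}|\xi+k|^{-\alpha}}.$$
Define $w_P$ by (2) with $N=1$. By (4), $E(N)\le\int F(\omega)w_P(\omega/N)\,d\omega$.

The region $|\omega|\ge N_1$ contributes at most $2T(N_1)N_1^s=o(Z)$ to $\langle E\rangle$. In the remaining region substitute $\omega=N\xi$ and integrate over all $N>0$. This gives
$$\langle E\rangle\le\frac m\kappa\int|\xi|^{-\alpha}w_P(\xi)\,d\xi+o(Z).$$
Identity (3), applied to $|\xi|^{-\alpha}$ in place of $F$, shows that
$$\int|\xi|^{-\alpha}w_P=\int|\xi|^{-\alpha}(1-P)\le\sum_{k\ne0}\int\frac{d\xi}{|\xi|^\alpha+|\xi+k|^\alpha}=\sum_{k\ne0}\Big(\frac{|k|}2\Big)^{-s}\int\frac{d\xi}{|\xi|^\alpha+|\xi-2\mathbf e|^\alpha}.$$
The last sum tends to $\tau$. In the coordinates (7), the last integrand tends to $e^{-|\eta|^2/2}/(2\cosh t)$. It is bounded by $(1+(2|t|+|\eta|^2)/s)^{-s/2}$, which decreases in $s$ and is integrable for large $s$. Therefore
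$$\langle E\rangle\le\Big(\frac\pi2(2\pi)^{(d-1)/2}+o(1)\Big)Z. \tag{14}$$

**Step 4: a linear lower bound for the excess error.** Fix $\ell>0$ and put $a=1-\ell/s$. For $\mathbf e\in\mathcal E$ let $Q_{\mathbf e}$ be the set $0<t<\ell$, $|\eta|<\ell$ in the coordinates (7). For large $s$ the $2\tau$ sets $Q_{\mathbf e}$ and $Q_{\mathbf e}-2\mathbf e$ are disjoint. On $Q_{\mathbf e}$ we have $a\le|\xi|\le|\xi'|\le1+O(1/s)$.

For $\xi\in Q_{\mathbf e}$ write
$$\omega=N\xi,\qquad\omega'=N\xi',\qquad\Delta=q(\omega)-q(\omega'),\qquad\lambda=\tanh t-\tanh(t/r)\in[0,1].$$
Dropping all but two terms from the denominator of $q$ gives
$$0\le\Delta\le\tanh\frac{V(|\omega'|/\gamma)-V(|\omega|/\gamma)}2. \tag{15}$$
Since $y^2/2\ge\lambda y-\lambda^2/2$ for every real $y$,
$$\begin{aligned}S\big[(p-q)^2(\omega)+(p-q)^2(\omega')\big]&\ge\frac S2\Big(\frac{F(\omega)-F(\omega')}S-\Delta\Big)^2\\&\ge\lambda\big(F(\omega)-F(\omega')\big)-\Big(\lambda\Delta+\frac{\lambda^2}2\Big)S.\end{aligned} \tag{16}$$

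Define
$$B(N)=N^d\sum_{\mathbf e\in\mathcal E}\int_{Q_{\mathbf e}}\Big[\lambda\big(F(N\xi)-F(N\xi')\big)-\Big(\lambda\tanh\frac tr+\frac{\lambda^2}2\Big)\big(F(N\xi)+F(N\xi')\big)\Big]d\xi .$$
Let $\bar\Delta$ be the mean of $\Delta$ over $g=\log\gamma\in A\cap I$. The integral of $S-F(\omega)-F(\omega')$ over $\omega\in NQ_{\mathbf e}$ is at most $T(bN)$. Combine (4) with (16) and average over $g$. For $N\ge N_0$ we obtain the implication
$$\bar\Delta\le\tanh(t/r)\text{ on all }Q_{\mathbf e}\quad\Longrightarrow\quad B(N)\le(M-1)E(N)+2\tau T(bN). \tag{17}$$

**Step 5: the bound on $\bar\Delta$.** Put $N_2=\max(N_0,e^{g_0+2\delta})$. Consider $N\in[N_2,N_1]$ such that
$$T(aN)\le e^{\sqrt s}N^dF(aN). \tag{18}$$
Let $W(x)=V(e^x)$, $x=\log|\omega|$, $x'=\log|\omega'|$ and
$$z_\pm=\log N-g_0\pm(\delta+s^{-1/2}).$$
Both $x$ and $x'$ equal $\log N+O(1/s)$. Since $W$ is nondecreasing, for large $s$
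$$\begin{aligned}\int_I\big[W(x'-g)-W(x-g)\big]dg&=\int_x^{x'}\big[W(y-g_0+\delta)-W(y-g_0-\delta)\big]dy\\&\le(x'-x)\big[W(z_+)-W(z_-)\big].\end{aligned} \tag{19}$$

We have $e^{z_+}\le aN$. So (6) and (18) give
$$T(e^{z_+})\le Ce^{\sqrt s}N^dF(e^{z_+}),\qquad T(e^{z_--1/s})\ge c\,s^{-1}N^dF(e^{z_-}).$$
Moreover $z_--1/s\ge0$. Because (10) fails, $z_+\le X(s)-g_0+2\delta<X(s/r_1)$. The definition of $X(s/r_1)$ now yields
$$W(z_+)-W(z_-)\le U(z_+)-U(z_--1/s)+O(\sqrt s)\le\frac{2\delta s}{r_1}+O(\sqrt s),$$
uniformly in $N$. Also $x'-x=\frac12\log(|\xi'|^2/|\xi|^2)\le2t/(sa^2)$.

The integrand on the left of (19) is nonnegative. Hence, for large $s$, the mean over $A\cap I$ of the argument of $\tanh$ in (15) is at most
$$\frac{(1+o(1))\,t}{(1-\varepsilon)r_1}\le\frac tr .$$
Since $\tanh$ is increasing and concave on $[0,\infty)$, we get $\bar\Delta\le\tanh(t/r)$. So (17) applies.

**Step 6: conclusion.** If (18) fails, then $B(N)\le N^dF(aN)\le e^{-\sqrt s}T(aN)$, because the total volume of the $Q_{\mathbf e}$ tends to zero. So for all $N\in[N_2,N_1]$
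$$B(N)\le(M-1)E(N)+2\tau T(bN)+e^{-\sqrt s}T(aN).$$
For $N\le N_2$ use $B(N)\le\int F$. Since $N_1\to\infty$, we have $m\ge T(2N_2)(2N_2)^s$. So this range contributes at most $C2^{-s}m$ to $\langle B\rangle$. As $a^{-s}$ is bounded and $b>1$, (13) gives
$$\langle B\rangle\le(M-1)\langle E\rangle+o(Z). \tag{20}$$

On the other hand, $2\lambda\sinh t-(2\lambda\tanh(t/r)+\lambda^2)\cosh t=\lambda^2\cosh t$. So (8) and (12) give
$$\frac{\langle B\rangle}Z\to\int_{|\eta|<\ell}e^{-|\eta|^2/2}d\eta\int_0^\ell\lambda^2\cosh t\,dt .$$
Substitute this and (14) into (20), and then let $\ell\to\infty$. By (9) we obtain $\Psi(r)-1\le M-1$, a contradiction. This proves (10) and the claim. ∎

### A.3 Proof of Theorem 1(b)

Let $\gamma>1$ and $L_F(\gamma)<\infty$. We show that $\gamma^\beta\le r_*(\beta)$. Normalize $\int F=1$, so that $u\ge0$.

Let $N$ be large, $3\le x\le N$ and $\mathbf e\in\mathcal E$. On the unit ball centered at $(x-1)\mathbf e$ we have $x-2\le|\omega|\le x$ and $|\omega-2N\mathbf e|\le2N-x+2$. Hence on this ball
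$$1-q\ge\frac\zeta2,\qquad\text{where }\zeta=\frac{F_\gamma(2N-x+2)}{F_\gamma(x-2)}\le1 .$$
By (2) and (5), $cF(x)\zeta^2\le E(N,\gamma)\le CT(N)$. Then (6) gives $T(x)\le CN^d\zeta^{-2}T(N)$. Taking logarithms,
$$u(N)-u(x)\le2V\Big(\frac{2N-x+2}\gamma\Big)-2V\Big(\frac{x-2}\gamma\Big)+C\log N. \tag{21}$$
The choice $x=3$ gives, for large $y$,
$$u(y)\le2V(2y/\gamma)+C\log y. \tag{22}$$

Next fix a small $\varepsilon>0$, put $N=x+\varepsilon y$ in (21), and integrate over $x\in[3,y]$. Both differences telescope, and monotonicity gives
$$\varepsilon y\,\big[u(y)-u(3+\varepsilon y)\big]\le(4\varepsilon y+8)\Big[V\Big(\frac{y+2\varepsilon y+2}\gamma\Big)-V\Big(\frac1\gamma\Big)\Big]+Cy\log y .$$
So for large $y$
$$u(y)\le u(2\varepsilon y)+(4+\varepsilon)\,V\big((1+3\varepsilon)y/\gamma\big)+C\log y. \tag{23}$$

For fixed $\mu\in(0,1)$, inequality (6) implies that either $u(y)\le u(\mu y)+\log2$ or $V(\mu y)\le u(\mu y)+C\log y$. In both cases (23) remains true with $u$ in place of $V$. The same holds for (22) if $\gamma>2$.

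Let $\gamma^\alpha>4$. For small $\varepsilon$ we have $(2\varepsilon)^\alpha+(4+\varepsilon)((1+3\varepsilon)/\gamma)^\alpha<1$. Lemma 8 applied to (23), together with (5), gives $\beta\le\alpha$. Hence $\beta<\infty$ and $\gamma^\beta\le4$.

If $\gamma>2$, Lemma 8 applied to (22) gives $(\gamma/2)^\beta\le2$ in the same way. For $\gamma\le2$ this inequality is trivial. ∎

### A.4 Proof of Theorem 2

Write $s=s(N)$, $r=\gamma^\beta$ and
$$v_N(\rho)=\frac{V(N\rho)-V(N)}s,\qquad\tilde v_N(\rho)=\frac{V(N\rho/\gamma)-V(N/\gamma)}s,\qquad v(\rho)=\int_1^\rho x^{\beta-1}dx .$$
We use three standard facts on regular variation (Bingham et al., 1987, Sections 1.2–1.5):

- The convergence $s(\lambda y)/s(y)\to\lambda^\beta$ is locally uniform in $\lambda>0$.
- $\log s(y)/\log y\to\beta$.
- If $\beta>0$, then $V(y)\sim s(y)/\beta$ (Karamata's theorem).

By the first fact, $v_N\to v$ and $\tilde v_N\to v/r$ locally uniformly on $(0,\infty)$, together with first derivatives. Formula (1) reads
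$$\frac{E(N,\gamma)}{N^dF(N)}=\int e^{-sv_N(|\xi|)}\,w_q(N\xi)\,d\xi. \tag{24}$$

Since $s(y)\to\infty$, the function $y^{d+1}F(y)$ is eventually decreasing. So for large $N$, all $\xi$ and all $\rho_0\in[1/2,4]$,
$$\sum_{k:\ |\xi+k|\ge\rho_0}F_\gamma(N(\xi+k))\le CF_\gamma(N\rho_0). \tag{25}$$
Put $\rho=|\xi|$ and $\rho'=\min_{k\ne0}|\xi+k|\in[2-\rho,2+\rho]$. For $\rho\le3/2$, (2) and (25) give
$$w_q(N\xi)\le C\exp\big(-2s[\tilde v_N(\rho')-\tilde v_N(\rho)]_+\big). \tag{26}$$
We show that each of the first three regions below contributes $O(e^{-cs})$ to (24).

*High frequencies.* Since $w_q\le2$ and $y^{d+1}F(y)$ is eventually decreasing, the region $\rho\ge3/2$ contributes at most $Ce^{-sv_N(3/2)}$.

*Low frequencies.* Consider $\rho\le\delta$, with $\delta$ small and fixed. If $\beta>0$, integrability of $F$ and (26) bound the contribution by
$$C\exp\big(V(N)-2s[\tilde v_N(2-\delta)-\tilde v_N(\delta)]\big).$$
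The exponent divided by $s$ tends to $\beta^{-1}\big[1-\frac2r((2-\delta)^\beta-\delta^\beta)\big]$. This is negative for small $\delta$, since $r<2^{1+\beta}$.

If $\beta=0$, then $2s(y/\gamma)>s(y)$ for large $y$. So $F/F_\gamma^2$ is eventually increasing, and it is locally integrable. The contribution is then at most
$$C\exp\big(-s[v_N(\delta)+2\tilde v_N(2-\delta)-2\tilde v_N(\delta)]\big).$$
The bracket tends to $2\log(2-\delta)-\log\delta>0$.

*Intermediate frequencies.* Consider the compact set $\delta\le\rho\le3/2$ with small open balls around the points of $\mathcal E$ removed. By (26) it suffices to show that the continuous function
$$\chi=v(\rho)+\tfrac2r\,[v(\rho')-v(\rho)]_+$$
is positive there. This is clear for $\rho>1$. For $\rho=1$ it holds because $\rho'>1$ outside $\mathcal E$. For $\rho=1-x<1$,
$$\chi\ge\tfrac2r\big[v(1+x)-(\tfrac r2-1)\,|v(1-x)|\big],$$
which is positive if $r\le2$.

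Let $r>2$, so that $\beta>0$. If $\beta\ge1$, convexity of $v$ gives $v(1+x)\ge|v(1-x)|$. If $\beta<1$, concavity gives $v(1+x)\ge x(2^\beta-1)/\beta$ and $|v(1-x)|\le x/\beta$. In both cases
$$\frac{v(1+x)}{|v(1-x)|}\ge\frac{r_*(\beta)}2-1>\frac r2-1,$$
and so $\chi>0$.

*A small ball around $\mathbf e\in\mathcal E$.* Here $\rho'=|\xi'|$. In the coordinates (7),
$$\bar\rho:=\frac{\rho+\rho'}2\ge1+\frac{|\eta|^2}{3s},\qquad\vartheta:=\frac{\rho'-\rho}2=\frac t{s\bar\rho}.$$
Given $\zeta>0$, choose the ball so small that for large $N$ both $v_N'$ and $r\tilde v_N'$ lie in $[1-\zeta,1+\zeta]$ on the relevant range. Treating $\vartheta\ge0$ and $\vartheta<0$ separately, we get
$$v_N(\rho)+2[\tilde v_N(\rho')-\tilde v_N(\rho)]_+\ge(1-\zeta)(\bar\rho-1)+\min\Big\{1-\zeta,\ \frac{4(1-\zeta)}r-1-\zeta\Big\}|\vartheta| .$$
Since $r<4$, for small $\zeta$ the integrand in (24) is at most $Ce^{-c(|t|+|\eta|^2)}$.

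Fix $(t,\eta)$. By (8), $e^{-sv_N(\rho)}\to e^{t-|\eta|^2/2}$ and $F_\gamma(N\xi')/F_\gamma(N\xi)\to e^{-2t/r}$. The other points of the coset have norm at least $b>1$, so by (25) their total weight under $q$ tends to zero. Thus $w_q(N\xi)\to\frac12(1-\tanh(t/r))^2$.

By dominated convergence and (9), each of the $\tau$ balls contributes
$$(1+o(1))\,s^{-(d+1)/2}(2\pi)^{(d-1)/2}\,\frac\pi2\,\Psi(r).$$
This proves the asymptotic formula.

Finally, $V(N)/\log N\to\infty$, so the formula gives $\log(1/E(N))\sim V(N)$. Since $s(y)=y^{\beta+o(1)}$, we also have $V(N)=N^{\beta+o(1)}$. So the order is $\beta$. ∎

### A.5 Proofs of the corollaries

*Corollary 3.* For the first lower bound, apply Theorem 1(a) along admissible $\gamma\uparrow\gamma_0$ and use monotonicity of $\Psi$. For the second, note that the inequality $\gamma_0^\beta>r_*(\beta)$ persists when $\beta$ increases, and apply Theorem 1(b).

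If $\gamma_0^\beta<r_*(\beta)$, Theorem 2 shows that $\exp(-|\omega|^\beta)$ has loss $\Psi(\gamma^\beta)$ on the whole interval. The maximum is at $\gamma_0$, because $\Psi(1/r)=\Psi(2-1/r)\le\Psi(r)$ for $r\ge1$. ∎

*Corollary 4.* Apply Theorems 2 and 1(b) with $\beta=2$, $\gamma^2=\theta'/\theta$, $\tau=2$ and $s(N)=N^2/\theta$. ∎

*Corollary 5.* Under either assumption of (a), Theorem 1 forces $\beta(F)=0$, which is the assertion.

For (b), put $x=\log N$ and $\psi(x)=\log(\varphi(h)+d\log N)$. On some half-line $[x_0,\infty)$ this function is locally bounded, tends to infinity and is $o(x)$. Define
$$\psi_0(x)=\inf_{j\ge1}\Big(\frac xj+\sup_{y\ge x_0}\big(\psi(y)-y/j\big)\Big),\qquad x\ge x_0 .$$
Then $\psi_0\ge\psi$, and $\psi_0$ is concave, nondecreasing and $o(x)$. Hence $\psi_0(x+z)-\psi_0(x)\to0$ for each fixed $z$.

Take $V(y)=\int_{x_0}^{\log y}e^{\psi_0(x)}dx$ for $y\ge e^{x_0}$, and $V(y)=0$ otherwise. Then $F=e^{-V}$ satisfies the assumptions of Theorem 2 with $\beta=0$. So $L_F\equiv1$ and $E(N)=o(N^de^{-V(N)})$. For large $N$,
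$$V(N)\ge2e^{\psi_0(\log N-2)}\ge e^{\psi_0(\log N)}\ge\varphi(h)+d\log N,$$
which gives the required rate. ∎

### A.6 Proof of Theorem 6

We have $y^\beta/r\le V(y)\le y^\beta$, so the order is $\beta$ by (5). Also $F_\gamma=F^{1/r}$.

Let $N\ge1$, and fix a coset of $N\Gamma$ that does not contain 0. Let $F_{\max}$ be the largest value of $F$ on it, and let $\varepsilon F_{\max}$ be the next distinct value. Call the points with value $F_{\max}$ *leading*.

The point closest to the origin has norm at most $\varrho N$, so leading points have norm less than $\gamma\varrho N$. Moving from the closest point in steps $2N\mathbf e$, we reach a nonleading point of norm at most $R_1N$, where $R_1=\gamma\varrho+2$. Thus $\varepsilon F_{\max}\ge\exp(-(R_1N)^\beta)$. Every nonleading point $N\xi$ therefore satisfies
$$\frac{F(N\xi)}{F_{\max}}\le\Big(\frac{F(N\xi)}{F_{\max}}\Big)^{1/r}\le\varepsilon^{1/r}\exp\Big(-\frac1r\Big[\frac{|\xi|^\beta}r-R_1^\beta\Big]_+\Big).$$
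The right side has sum at most $C\varepsilon^{1/r}$ over the coset.

It follows that both $p$ and $q$ are within $C\varepsilon^{1/r}$, in $\ell^1$, of the uniform distribution on the leading points. Hence $\|p-q\|^2\le C\varepsilon^{2/r}$. On the other hand, $1-\|p\|^2\ge1-\max p\ge\varepsilon/2$.

A nonleading point has norm at least $N$, so $\log(1/\varepsilon)\ge(1-1/r)V(N)\to\infty$. Since $r<2$,
$$\frac{\|p-q\|^2}{1-\|p\|^2}\le C\varepsilon^{2/r-1}\to0$$
uniformly over cosets. By (3), $L_F(\gamma)=1$. ∎

### A.7 Proof of Theorem 7

Here $\Gamma=2\mathbb Z$ and $F$ is even. Put $\phi=\min(F,1)$ and $Y(y)=\int_y^\infty z^2\phi(z)\,dz$. Since the process is not band-limited, $Y>0$.

Choose a set $J\subset[0,a]$ of positive measure on which $F$ is bounded away from zero and both $F$ and $F_\gamma$ are bounded. For $x\in J$ we have $1-p(x)\ge c\,\phi(x+2N)$ and $1-q(x)\ge c\,\phi((x+2N)/\gamma)$. So (4) and (2) give, for large $y$,
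$$Y(2y+a)\le C\int_y^\infty N^2E(N)\,dN,\qquad\int_{(2y+a)/\gamma}^\infty\phi^2\le C\int_y^\infty E(N,\gamma)\,dN. \tag{27}$$
By the first inequality, $Y$ is finite and $-\log Y(y)\ge cy^\beta$ for large $y$.

By (4), $E(N)\le\sum_{k\ne0}\int\min\{F(x),F(x+2Nk)\}\,dx$. Substituting $z=x+2Nk$, we get for $y\ge1$
$$\int_y^\infty E(N)\,dN\le\iint\min\{F(x),F(z)\}\sum_{1\le k\le|x-z|/(2y)}\frac1{2k}\ dx\,dz\le CY(y). \tag{28}$$
For the last step, restrict by symmetry to $|x|\le|z|$. The sum then vanishes unless $|z|\ge y$, and it is at most $|z|$. The integral of the minimum over $x$ is at most $\min\{\int F,\ 2|z|F(z)\}\le C|z|\phi(z)$.

Suppose that $E(N,\gamma)=O(E(N))$ for some $\gamma>2^{1+1/\beta}$. Choose $\mu\in(2/\gamma,1)$ and $\alpha\in(0,\beta)$ with $2\mu^\alpha<1$. By (27) and (28), $\int_{\mu y}^\infty\phi^2\le CY(y)$ for large $y$. The Cauchy–Schwarz inequality gives
$$Y(\mu y)\le Y(y)+y^{5/2}\Big(\int_{\mu y}^y\phi^2\Big)^{1/2}\le Cy^{5/2}\,Y(y)^{1/2}.$$
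Thus $g=-\log Y$ satisfies $g(y)\le2g(\mu y)+C\log y$. Lemma 8 gives $g(y)\le Cy^\alpha$, which contradicts $g(y)\ge cy^\beta$. ∎
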